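# What Event-wise Calibration Guarantees for Approximate Bayesian Computation: Sharp Bounds on Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fearnhead and Prangle (2012) call an approximate posterior calibrated if the probability it reports for each fixed event is correct, conditionally on that report. They show that noisy approximate Bayesian computation (ABC) is calibrated, and give calibration as the reason why credible intervals can be trusted and independent analyses combined. We determine how far these conclusions extend from noisy ABC to all calibrated posteriors, for continuous parameters and posteriors with densities. Suppose that the level-$\gamma$ region of highest density relative to the prior always has prior mass at least $v$, where $0<v<\gamma<1$. We prove that its coverage is at least
$$
\frac{\log\{(1-v)/(1-\gamma)\}}{\log\{(1-v)/(1-\gamma)\}+\log(\gamma/v)},
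$$
and that this bound is best possible. For a 95% region and $v=0.01$ it is about 40%. For equal-tailed intervals the worst-case coverage is exactly zero, at every level. In models that distinguish finitely many equally likely cells, combining calibrated analyses can permute the cells in the limit, and we find exactly which permutations occur. All our examples come from one noise-free ABC algorithm, which is calibrated for every model with a continuously distributed scalar summary. The lower bound rests on a representation of calibrated posteriors as exponentially weighted averages along a stationary process.

## 1 Introduction

### 1.1 Background

ABC approximates a posterior by keeping those simulated parameter values whose simulated data resemble the observations. The approximation is often coarse, so one needs to know what its probability statements mean. Fearnhead and Prangle (2012, Section 2.1) proposed asking for *calibration*: for each fixed set $A$, among the occasions on which $A$ is given probability $x$, the parameter should lie in $A$ with frequency $x$. They achieved this with noisy ABC, which perturbs the observed summary. They attributed two benefits to calibration. Credible intervals are appropriate, and inference from many independent data sets behaves well.

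Noisy ABC has a stronger property, since it is the exact posterior given the perturbed summary. Forecasters call this auto-calibration, and it is what the arguments for both benefits use. It is natural to ask how much of either benefit follows from the criterion itself.

In the ABC literature, Prangle et al. (2014) test the coverage of intervals directly, and Cockayne et al. (2022) verify a strong form of calibration for noisy ABC. In classification, calibration of each class is known to be weaker than auto-calibration (Vaicenavicius et al., 2019), and Gopalan et al. (2024) study the cost of calibrating all subsets of classes.

The closest work is that of Gneiting and Resin (2023), whose threshold calibration imposes the condition on half-lines only. They show that it does not imply auto-calibration. They also show, in their Theorem 2.16, that it gives correct coverage for quantile intervals when the forecast takes countably many values, all with continuous, strictly increasing distribution functions on a common support. They conjectured that countability is unnecessary. Resin et al. (2026) develop such hierarchies further. This literature decides which notions imply which. We know of no earlier determination of how low coverage can be when *every* event is calibrated.

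### 1.2 Calibrated Posteriors

Let $\theta$ take values in a Borel subset of Euclidean space. An analysis of the data $y$, possibly using extra randomisation, reports a probability measure $Q$. Probabilities refer to the joint distribution of $\theta$, $y$ and $Q$, with $\theta$ drawn from the prior. Like Fearnhead and Prangle, we take $Q$ to be the target of the algorithm and ignore Monte Carlo error. We say that $Q$ is *calibrated* if, for each Borel set $A$,
$$
\Pr\{\theta\in A\mid Q(A)\}=Q(A)\quad\text{almost surely.}\tag{1}
$$

Write $P$ for the conditional distribution of $\theta$ given $Q$, so that auto-calibration means $P=Q$. Write $Qf$ for $\int f\,dQ$. Our lower bounds use the following condition.

**Condition (D).** There is a probability measure $\mu$ without atoms such that, almost surely, $Q$ and $P$ have densities $q$ and $p$ with respect to $\mu$.

If the prior has no atoms and the model has a likelihood function, however intractable, then every ABC posterior satisfies (D) with $\mu$ equal to the prior. If the prior also has a Lebesgue density on a bounded set, we can instead take $\mu$ to be uniform on that set.

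A *highest posterior density (HPD) region* of level $\gamma$ is a set $H$ of smallest $\mu$-measure among those with $Q(H)=\gamma$. Ties may be broken by any measurable rule that depends only on $Q$. The *coverage* of $H$ is $\Pr(\theta\in H)$. As $H$ is random, (1) cannot be applied to it.

### 1.3 Approach and Outline

Condition (1) says nothing about time, but we analyse it by introducing a time variable. In Section 2 we show that, under (D), every calibrated posterior is an exponentially weighted average of the past of a stationary process. This also suggests an ABC algorithm that is calibrated without added noise.

Coverage then becomes a proportion of time, and minimising it is a control problem. We solve this problem exactly, using a potential function. Section 3 states the solution, together with our results on equal-tailed intervals and on multiple data sets. Section 4 gives the examples that show sharpness. A discussion follows, and the longer proofs are in the appendices.

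## 2 The Structure of Calibrated Posteriors

### 2.1 Exponential Averages

For a continuous parameter, calibration of events implies calibration of expectations, and hence a differential identity.

**Lemma 1.** *Assume (D) and let $Q$ be calibrated. Then $\mathrm E\{f(\theta)\mid Qf\}=Qf$ for every bounded Borel function $f$. Moreover, for any Borel sets $B_1,\dots,B_n$ and any continuously differentiable $\Psi$ on $\mathbb R^n$,*
$$
\mathrm E\sum_{i=1}^n \partial_i\Psi\{Q(B_1),\dots,Q(B_n)\}\,\{P(B_i)-Q(B_i)\}=0.\tag{2}
$$

**Proof:** See Appendix A.

Identity (2) says that moving $Q$ in the direction $P-Q$ leaves its distribution unchanged to first order. Define a *stationary pair* to be a jointly measurable stationary process $(Q_t,P_t)_{t\in\mathbb R}$ of probability measures such that
$$
Q_t=\int_0^\infty e^{-s}P_{t-s}\,ds\quad\text{for all }t.\tag{3}
$$
Equivalently, $Q_t$ is the unique bounded solution of $\dot Q_t=P_t-Q_t$.

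**Theorem 1.**

*(i) Given a stationary pair, draw $\theta$ from $P_0$. Then $Q_0$ is calibrated.*

*(ii) Assume (D) and let $Q$ be calibrated. Then there is a stationary pair such that $(Q_t,P_t)$ has the same distribution as $(Q,P)$ for each $t$. Almost surely, the path of densities $q_t$ is differentiable in $L^1(\mu)$ at almost every $t$, with $\dot q_t=p_t-q_t$.*

**Proof:** For (i), put $x_t=Q_t(A)$, and let $\phi$ be continuous with primitive $\Psi$. By stationarity,
$$
0=\mathrm E\{\Psi(x_1)-\Psi(x_0)\}=\mathrm E\int_0^1\phi(x_t)\{P_t(A)-x_t\}\,dt=\mathrm E\big[\phi(x_0)\{1_A(\theta)-x_0\}\big].
$$
As $\phi$ is arbitrary, this is (1). For (ii), see Appendix B. $\square$

The calculation in (i) is the continuous-time form of the argument of Mannor et al. (2007) that a tracking forecast of a binary sequence is weakly calibrated. Formula (3) also resembles the representation of Reynolds operators by Rota (1964). Part (ii) uses the superposition principle of Ambrosio and Trevisan (2014).

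### 2.2 Calibration without Noise

The gaps in a Poisson process are exponential, so the weights in (3) can be produced by a simple algorithm that uses only simulation.

---

**Algorithm 1: One-sided nearest-neighbour ABC**

**Input:** A scalar summary $S(\cdot)$, its observed value $s_{\rm obs}$, and $\lambda>0$.

1. Draw $M$ from the Poisson distribution with mean $\lambda$, conditioned on $M\ge1$.
2. For $i=1,\dots,M$, draw $\theta_i$ from the prior, simulate data given $\theta_i$, and compute their summary $s_i$.
3. Select the largest $s_i$ that does not exceed $s_{\rm obs}$. If there is none, select the largest $s_i$ overall.

**Output:** The parameter value belonging to the selected summary. Further draws come from independent repetitions.

---

**Theorem 2.** *Suppose that the marginal distribution function $R$ of $S(y)$ is continuous. For every $\lambda>0$, the distribution $Q$ of the output of Algorithm 1, given the data, is calibrated.*

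**Proof:** The variable $U=R(s_{\rm obs})$ is uniform. Let $\Pi_u$ be the distribution of $\theta$ given $U=u$, extended periodically in $u$. The gaps $\{U-R(s_i)\}\bmod 1$ form a Poisson process of rate $\lambda$ on $[0,1)$, conditioned to be non-empty, and step 3 almost surely selects the smallest gap. That gap has density $\lambda e^{-\lambda z}/(1-e^{-\lambda})$, which is the density of an exponential variable reduced modulo 1. Hence
$$
Q=\int_0^\infty\lambda e^{-\lambda z}\,\Pi_{U-z}\,dz.\tag{4}
$$
Now apply Theorem 1(i) with $P_t=\Pi_{U+t/\lambda}$. $\square$

Thus $Q$ is the target of rejection ABC when a simulation with gap $z$ is accepted with probability $e^{-\lambda z}$. Its density relative to the prior lies between $\lambda/(e^\lambda-1)$ and $\lambda/(1-e^{-\lambda})$.

## 3 What Calibration Guarantees

### 3.1 Highest Posterior Density Regions

For $0<v<\gamma<1$, define
$$
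G(\gamma,v)=\frac{\log\{(1-v)/(1-\gamma)\}}{\log\{(1-v)/(1-\gamma)\}+\log(\gamma/v)}.\tag{5}
$$
The following is our main result.

**Theorem 3.** *Let $0<v<\gamma<1$.*

*(i) Assume (D), let $Q$ be calibrated, and let $H$ be an HPD region of level $\gamma$. If $\mu(H)\ge v$ almost surely, then*
$$
\Pr(\theta\in H)\ge G(\gamma,v).
$$

*(ii) For each $\varepsilon>0$ there are a model with a likelihood and a uniform prior $\mu$ on $[0,1)$, and a value of $\lambda$, such that the posterior of Algorithm 1 has $q\le\gamma/v$, and hence $\mu(H)\ge v$, while*
$$
\Pr(\theta\in H)\le G(\gamma,v)+\varepsilon
$$
*however ties are broken.*

**Proof:** For (i), we construct a bounded functional of $Q_t$ whose time derivative is at most $P_t(H_t)-G(\gamma,v)$, where $H_t$ is the HPD region of $Q_t$. By stationarity this derivative has mean zero. The details are in Appendix C. For (ii), see Section 4.1. $\square$

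The bound does not depend on the dimension of $\theta$. Table 1 gives some values.

| $v$ | $0.5$ | $0.1$ | $0.01$ | $10^{-4}$ |
|---|---|---|---|---|
| $G(0.95,v)$ | 0.782 | 0.562 | 0.396 | 0.246 |

*Table 1: Worst-case coverage of the 95% HPD region of a calibrated posterior.*

The hypothesis on $\mu(H)$ is natural for ABC. Suppose that a rejection sampler proposing from the prior has acceptance rate at least $1/C$ for every data set, where $C>1$. Then $q\le C$ relative to the prior, so part (i) applies with $v=\gamma/C$. By part (ii), $G(\gamma,\gamma/C)$ is exactly the infimum of coverage over calibrated posteriors satisfying (D) and $q\le C$. As $C\to\infty$ it is asymptotic to $\log\{1/(1-\gamma)\}/\log C$. Without a restriction on the size of the region, the infimum is therefore zero.

### 3.2 Equal-Tailed Intervals

For a scalar parameter, the equal-tailed interval of level $\gamma$ lies between the $(1-\gamma)/2$ and $(1+\gamma)/2$ quantiles of $Q$. Calibration alone gives this interval no protection.

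**Theorem 4.** *For every $\gamma\in(0,1)$ there are a model with a likelihood and a uniform prior on $[0,1)$, and a value of $\lambda$, for which the equal-tailed interval from Algorithm 1 contains $\theta$ with probability zero. For $\gamma=0.95$ we can take $\lambda=8$, so that $0.002\le q\le 8.01$.*

**Proof:** See Section 4.2. $\square$

By Theorem 3, the 95% HPD region of that same posterior has coverage above 56%. The posterior distribution functions are continuous and strictly increasing on $[0,1]$, so the example also shows that countability cannot be dropped from the result of Gneiting and Resin (2023) quoted in Section 1.1.

### 3.3 Combining Independent Data Sets

Suppose that $m$ data sets are independent and identically distributed given $\theta$. Each is analysed by the same rule, giving densities $q^{(1)},\dots,q^{(m)}$ relative to the prior. These are proportional to the ABC likelihoods. The combined posterior of Fearnhead and Prangle (2012, Section 2.2) therefore has density, relative to the prior, proportional to
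$$
\prod_{l=1}^m q^{(l)}(\theta).\tag{6}
$$
For noisy ABC, their Theorem 2 shows that the expected logarithm of each factor is maximised at the true parameter.

To see how badly this can fail under (1), take a uniform prior on $[0,1)$, divided into $k$ equal cells. Call an analysis *cellwise* if the likelihood and $q$ are constant in $\theta$ on each cell, and $q$ is bounded below by a positive constant. Say that it *realises* a permutation $\rho$ if, for each $i$ and for $\theta$ in cell $i$, the mass given by (6) to cell $\rho(i)$ tends to 1 almost surely as $m\to\infty$. Consistency corresponds to the identity permutation.

**Theorem 5.** *A permutation of the cells is realised by some calibrated cellwise analysis if and only if it has no cycle of length two.*

**Proof:** Sufficiency is shown in Section 4.3. For necessity, write $p_i$ and $q_i$ for the densities on cell $i$. Given that $\theta$ is in cell $i$, the distribution of $Q$ has density $p_i$ relative to its marginal distribution.

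Suppose that $\rho$ interchanges $i$ and $j$, and put $r=q_i/q_j$. A random walk with bounded increments tends to $-\infty$ only if its increments have negative mean. Hence $\mathrm E(p_i\log r)<0$ and $\mathrm E(-p_j\log r)<0$.

Now apply (2) to $\Psi=q_i\log(q_i/q_j)-q_i+q_j$, which is non-negative and is smooth near the closure of the range of $(q_i,q_j)$. Its gradient is $(\log r,\,1-r)$. As $-\log r\ge1-r$,
$$
\mathrm E\{(p_i-p_j)\log r\}\ge \mathrm E\{p_i\log r+p_j(1-r)\}=\mathrm E\{q_i\log r+q_j(1-r)\}=\mathrm E\,\Psi\ge0,
$$
a contradiction. $\square$

## 4 Examples

The first two examples use the following recipe. Take a path of distributions $P_t$ on $[0,1)$, with densities $p_t$, which has period $\lambda$ and uniform time average. Let $y$ be uniform on $[0,1)$, and draw $\theta$ from $P_{\lambda y}$. The prior is then uniform and the likelihood is $p_{\lambda y}(\theta)$. By (4), Algorithm 1 with $S(y)=y$ reports $Q_{\lambda y}$, where $Q_t$ is the periodic solution of $\dot Q_t=P_t-Q_t$. This posterior is calibrated by Theorem 2.

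### 4.1 Approaching the Bound for HPD Regions

Choose a rational $x$ slightly larger than $v$ and put $\beta=\gamma x/v$, so that $x<\gamma<\beta<1$. Write $x=k/n$ with $k$ so large that $\beta-1/k>\gamma$. Divide $[0,1)$ into $n$ equal cells, and let $J$ be a block of $k$ cells. Starting from the uniform distribution, run $\dot Q_t=P_t-Q_t$ through two phases.

**Concentration.** Let $P_t$ be uniform on $J$ until $Q_t(J)=\beta$. This takes time $\tau_1=\log\{(1-x)/(1-\beta)\}$.

**Levelling.** Take the remaining cells in turn. Let $P_t$ be uniform on the current cell until the density $q_t$ on that cell equals the density on $J$. All other densities decay at the same exponential rate, so finished cells stay level with $J$. When the last cell is finished, $Q_t$ is uniform again. The density on $J$ has then fallen from $\beta/x$ to 1, so this phase takes time $\tau_2=\log(\beta/x)$.

Throughout the cycle, $q_t\le\beta/x=\gamma/v$. During levelling, the untouched cells have total mass at most $1-\beta$, and the current cell has mass at most $\beta/(xn)\le1/k$. The plateau formed by $J$ and the finished cells therefore has mass greater than $\gamma$. Except at the instants when a cell is finished, its density is strictly higher than that of every other cell. So every HPD region lies in the plateau, up to a null set, and $P_t(H_t)=0$.

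Concatenate the $n$ cyclic rotations of this cycle. The resulting path has period $\lambda=n(\tau_1+\tau_2)$ and uniform time average. The coverage is at most $\tau_1/(\tau_1+\tau_2)$, which tends to $G(\gamma,v)$ as $x\downarrow v$. This proves Theorem 3(ii).

### 4.2 An Interval That Never Covers

Divide $[0,1)$ into $2n$ equal cells, numbered from left to right. Let $P_t$ be uniform on one cell at a time, spending time $\lambda/(2n)$ on each, in the periodic order
$$
n+1,\ n+2,\ \dots,\ 2n,\quad n,\ n-1,\ \dots,\ 1.
$$

Suppose that the current cell is in the right half. During the preceding $\lambda/2$ units of time, the path has not visited any cell further to the right, and it has spent at most $\lambda/(2n)$ in the current cell. By (3), for every $\theta$ in that cell,
$$
Q_t([\theta,1))\le \lambda/(2n)+e^{-\lambda/2}.
$$
In the left half, the same bound holds for $Q_t([0,\theta])$.

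Choose $\lambda$, and then $n$, so that this bound is less than $(1-\gamma)/2$. Then $\theta$ is always outside the equal-tailed interval. For $\gamma=0.95$, the choice $\lambda=8$ and $n=1000$ gives a bound below $0.023$. This proves Theorem 4.

### 4.3 Permuting the Cells

Let $\rho$ have no cycle of length two. Let $e_l$ be the $l$th unit vector of $\mathbb R^k$, and let $\bar e_l$ be $e_l$ with $1/k$ subtracted from each coordinate. The matrix
$$
W=\sum_{l=1}^k\big(e_le_{\rho(l)}^T-e_{\rho(l)}e_l^T\big)
$$
has zero row and column sums, so it is unchanged if each $e_l$ is replaced by $\bar e_l$. Define
$$
g(y)=\sum_{l=1}^k l^{-1/2}\{\bar e_l\sin(2\pi ly)+\bar e_{\rho(l)}\cos(2\pi ly)\}.
$$
The coordinates $g_i$ are distinct functions, they sum to zero, and each has integral zero over $[0,1]$. By orthogonality, $\int_0^1g_i'g_j\,dy=\pi W_{ij}$.

For $\theta$ in cell $i$, give $y\in[0,1)$ the density $p_i(y)=1+\epsilon\{g_i(y)+g_i'(y)/\lambda\}$, with $\epsilon>0$ small. The marginal distribution of $y$ is uniform. By (4) and integration by parts, Algorithm 1 with $S(y)=y$ reports $q_i(y)=1+\epsilon g_i(y)$. This analysis is cellwise and calibrated. Expanding the logarithm, for fixed $\lambda$,
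$$
\int_0^1p_i\log(q_j/q_i)\,dy=\epsilon^2\Big\{\frac{\pi}{\lambda}W_{ij}-\frac12\int_0^1(g_i-g_j)^2\,dy\Big\}+O(\epsilon^3).
$$

If $\rho(i)=i$, then row $i$ of $W$ vanishes, and the term in braces has its unique maximum at $j=i$. Otherwise $W_{i\rho(i)}=1$, because there is no two-cycle, and the other entries of that row are non-positive. For small $\lambda$ the unique maximum is then at $j=\rho(i)$.

Fix such a $\lambda$, and take $\epsilon$ small enough that the remainder does not change these maximisers. By the strong law of large numbers, (6) concentrates on cell $\rho(i)$. This completes the proof of Theorem 5.

### 4.4 A Smooth Location Model

Inconsistency does not require small $\lambda$. Let $\theta$ be uniform on $[0,1)$, let $y$ have density $1+\cos\{2\pi(y-\theta)\}$, and take $S(y)=y$. With $\omega=\arctan(2\pi/\lambda)$, formula (4) gives
$$
q(\theta)=1+\cos\omega\,\cos\{2\pi(y-\theta)-\omega\}.
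$$
Under the true value $\theta_0$, the expectation of $\log q(\theta)$ is $c_0+c_1\cos\{2\pi(\theta-\theta_0)+\omega\}$. Here $c_1$ is the average of $\cos z\,\log(1+\cos\omega\cos z)$ over a period, which is positive. The uniform law of large numbers shows that (6) concentrates at $\theta_0-\omega/(2\pi)$, modulo 1. This differs from $\theta_0$ for every $\lambda$.

## 5 Discussion

Our results leave the guarantees of noisy ABC intact, because it satisfies $P=Q$. They show how much is lost if only the criterion (1) is retained. Under (D), posterior expectations of bounded functions remain calibrated, and HPD regions keep the coverage in (5). Equal-tailed intervals and combined analyses can fail completely.

Two modifications restore exact statements under (D). The first is to fix the density threshold of a region instead of its posterior mass. For fixed $c$, the quantity $\max_A\{Q_t(A)-c\mu(A)\}$ is Lipschitz in $t$, and the maximum is attained at $A=\{q_t>c\}$. Its derivative is therefore $(P_t-Q_t)\{q_t>c\}$ almost everywhere. Stationarity gives $\Pr\{q(\theta)>c\}=\mathrm E\,Q\{q>c\}$, so the coverage of this region equals its average reported probability.

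The second is to condition on two reports, requiring $\Pr\{\theta\in A\mid Q(A),Q(B)\}=Q(A)$ for all $A$ and $B$. The approximation in Appendix A, applied to $B$, then gives $\mathrm E[\{P(A)-Q(A)\}e^{\mathrm iQf}]=0$ for every bounded $f$. By uniqueness of Fourier transforms, $P(A)-Q(A)$ has conditional mean zero given any finite collection of reported probabilities. Hence $P=Q$. Pairs of events therefore give full auto-calibration.

The examples are worst cases, and we do not suggest that they are typical of applications. In Section 4.1 the batch size $\lambda$ can be much larger than the density bound, so we have not shown that (5) is sharp for Algorithm 1 at a given simulation cost. We have also considered only exact calibration. It would be useful to know how (5) changes when (1) holds approximately.

## Appendix

### Appendix A: Proof of Lemma 1

By (1), for every Borel set $A$ and continuous $\phi$,
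$$
\mathrm E\big[\{P(A)-Q(A)\}\,\phi\{Q(A)\}\big]=0.
$$
Let $0\le f\le1$. Take a refining sequence of finite partitions that generates the Borel sets. As $\mu$ has no atoms, we can choose $A_n$ such that $\mu(A_n\cap B)=\int_Bf\,d\mu$ for every cell $B$ of the $n$th partition. Then $\int_{A_n}g\,d\mu\to\int fg\,d\mu$ whenever $g$ is a step function on one of the partitions. By density, this holds for every $g\in L^1(\mu)$.

So $Q(A_n)\to Qf$ and $P(A_n)\to Pf$ almost surely. Bounded convergence gives
$$
\mathrm E\{(Pf-Qf)\,\phi(Qf)\}=0.
$$
An affine change extends this to all bounded $f$, which proves the first claim.

Taking $f=\sum_iu_i1_{B_i}$ and $\phi(x)=e^{\mathrm ix}$ gives (2) for $\Psi(z)=e^{\mathrm iu\cdot z}$. Fourier inversion gives (2) for smooth $\Psi$ of compact support. Such functions approximate any continuously differentiable function, together with its gradient, uniformly on $[0,1]^n$. $\square$

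### Appendix B: Proof of Theorem 1(ii)

We use the following special case of Ambrosio and Trevisan (2014, Theorem 7.1).

*Let $\nu$ be a probability measure on $\mathbb R^{\mathbb N}$, and let $b:\mathbb R^{\mathbb N}\to\mathbb R^{\mathbb N}$ be Borel with bounded coordinates. Suppose that $\int b\cdot\nabla\Psi\,d\nu=0$ for every continuously differentiable function $\Psi$ of finitely many coordinates that is bounded and has bounded gradient. Then there is a random continuous path $(z_t)_{0\le t\le1}$ such that each $z_t$ has distribution $\nu$, and $z_t=z_0+\int_0^tb(z_s)\,ds$ coordinatewise.*

Let $B_1,B_2,\dots$ be a countable algebra generating the Borel sets. The map $\iota(Q)=(Q(B_i))_{i\ge1}$ is a Borel injection between standard Borel spaces, so its image and its inverse are Borel. Write $P=\kappa(Q)$, where $\kappa$ is Borel and all its values have densities with respect to $\mu$.

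Let $\nu$ be the distribution of $\iota(Q)$. Define $b(z)=\iota\kappa\iota^{-1}(z)-z$ on the image of $\iota$, and $b=0$ elsewhere. Identity (2) is the hypothesis of the result just stated. We obtain a distribution $\Lambda$ on path segments whose two endpoints both have distribution $\nu$.

Given a segment, draw the next from $\Lambda$ conditioned to start where the given one ends. This transition preserves $\Lambda$, so it defines a two-sided stationary chain of segments. Concatenate the segments, and shift time by an independent uniform variable on $[0,1]$. The result is a stationary continuous solution $(z_t)_{t\in\mathbb R}$ of $\dot z=b(z)$, with marginal $\nu$ and values in $[0,1]^{\mathbb N}$.

Put $P_t=\kappa\iota^{-1}(z_t)$ when $z_t$ is in the image of $\iota$, and $P_t=\mu$ otherwise. By Fubini's theorem, the second case almost surely occurs on a null set of times. Thus $\dot z_t=\iota(P_t)-z_t$ almost everywhere. As $z$ is bounded, $z_t=\iota(Q_t)$ with $Q_t$ given by (3). So $(Q_t,P_t)$ is a stationary pair with the required marginal distribution.

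Finally, $L^1(\mu)$ is separable, so (3) holds for the densities as a Bochner integral. The Lebesgue differentiation theorem for such integrals gives $\dot q_t=p_t-q_t$ almost everywhere. $\square$

### Appendix C: Proof of Theorem 3(i)

Since (5) is continuous in $v$, it suffices to prove the bound for every smaller positive value of $v$. We may therefore assume that $\mu(H)\ge v+\eta$ almost surely, for some $\eta>0$. Write $G=G(\gamma,v)$ and
$$
\ell(u)=-G\log u-(1-G)\log(1-u).
$$
This function is strictly convex, with its minimum at $G$. Definition (5) is equivalent to $\ell(v)=\ell(\gamma)$. In particular, $v<G<\gamma$.

**The concentration function.** Take the stationary pair of Theorem 1(ii), and define
$$
F_t(x)=\max\{Q_t(A):\mu(A)=x\},\qquad 0\le x\le1.
$$
We omit $t$ where possible. The function $F$ is the integral of the decreasing rearrangement of $q$, so it is concave, with $F(0)=0$ and $F(1)=1$.

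The size $V=\mu(H)$ is the unique solution of $F(V)=\gamma$. By concavity, the slope of $F$ on $[0,V]$ is at least $1-\gamma$. Since $|F_t(x)-F_s(x)|\le|t-s|$, it follows that $|V_t-V_s|\le|t-s|/(1-\gamma)$. Hence, almost surely, $v+\eta\le V_t\le\gamma$ for all $t$.

Put $w=F(v)$. Let $\sigma$ be the slope of the line through $(v,w)$ and $(V,\gamma)$, and let $r$ be its height at 1:
$$
\sigma=\frac{\gamma-w}{V-v},\qquad r=w+\sigma(1-v)=\gamma+\sigma(1-V).\tag{7}
$$
This line lies above $F$ outside $[v,V]$. Evaluating it at 0 and at 1 gives
$$
\sigma V\le\gamma,\qquad 1\le r\le\gamma/V.\tag{8}
$$

**The potential.** Define
$$
\psi(x,u)=-G\log x-(1-G)\log(1-u),
$$
$$
\chi=\log r-(1-G)\log(r-w)-G\log v,
$$
$$
\Phi=\max\Big[\chi,\ \max_{v\le x\le1}\psi\big(x,\min\{F(x),\gamma\}\big)\Big].
$$
Since $V-v\ge\eta$ and $r-w\ge1-\gamma$, the process $\Phi_t$ is bounded and Lipschitz. Let $a_t=P_t(H_t)$. We shall show that
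$$
\dot\Phi_t\le a_t-G\quad\text{for almost every }t.\tag{9}
$$
This proves the result, because stationarity then gives
$$
0=\mathrm E(\Phi_1-\Phi_0)\le \int_0^1\mathrm E(a_t)\,dt-G=\Pr(\theta\in H)-G.
$$

**Rates of change.** Fix a time $t$ at which $\Phi$, $w$ and $V$ are differentiable and $\dot q=p-q$ in $L^1(\mu)$. As $\delta\downarrow0$, uniformly in $A$,
$$
Q_{t-\delta}(A)=Q(A)-\delta\{P(A)-Q(A)\}+o(\delta).\tag{10}
$$
Up to null sets, $q$ is at least as large on $H$ as off $H$. So we can choose sets $A_x$ attaining $F(x)$, with $A_x\subseteq H$ for $x\le V$ and $A_x\supseteq H$ for $x\ge V$. For $x\le V$ we have $P(A_x)\le a$, and (10) gives
$$
F_{t-\delta}(x)\ge F(x)-\delta\{a-F(x)\}+o(\delta).\tag{11}
$$
In particular, $\dot w\le a-w$.

Next put $c=\sigma$ if $a\le\gamma$, and $c=(1-\gamma)/(1-V)$ if $a>\gamma$. Let $x_\delta=V+\delta(a-\gamma)/c$. The function $F$ lies above its chords on $[v,V]$ and $[V,1]$, so $F(x_\delta)\ge\gamma+\delta(a-\gamma)$ for small $\delta$. By absolute continuity, $P(A_{x_\delta})-Q(A_{x_\delta})\to a-\gamma$. Thus (10) gives $F_{t-\delta}(x_\delta)\ge\gamma+o(\delta)$. The lower bound on the slope now implies $V_{t-\delta}\le x_\delta+o(\delta)$, and so
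$$
-\dot V\le(a-\gamma)/c.\tag{12}
$$

**Where the maximum is attained.** Direct substitution, using (7) and $\ell(v)=\ell(\gamma)$, gives
$$
\chi-\psi(v,w)=\ell(w/r)-\ell(w),\qquad \chi-\psi(V,\gamma)=\ell(\gamma/r)-\ell(V).\tag{13}
$$
We claim that at least one of the following holds:

- **(A)** $\Phi=\psi(x,F(x))$ for some $x\in[v,V]$ with $F(x)\ge G$;
- **(B)** $\Phi=\chi$ and $w/r\le G\le\gamma/r$.

Suppose first that $\Phi=\chi$ and (B) fails. If $w/r>G$, then $w\ge w/r>G$, so (13) gives $\chi\le\psi(v,w)$, and (A) holds with $x=v$. If $\gamma/r<G$, then $V\le\gamma/r<G$ by (8), so (13) gives $\chi\le\psi(V,\gamma)$, and (A) holds with $x=V$.

Suppose instead that $\Phi>\chi$. As $\psi(x,\gamma)$ decreases in $x$, the inner maximum is attained at some $x\in[v,V]$. If $x=v$, then $w>G$, since otherwise (13) would give $\chi\ge\psi(v,w)$. If $x>v$, the left derivative of $\psi(x,F(x))$ is non-negative there. Concavity gives $xF'_-(x)\le F(x)$, so
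$$
\frac{G}{1-G}\le\frac{xF'_-(x)}{1-F(x)}\le\frac{F(x)}{1-F(x)}.
$$
Hence $F(x)\ge G$. This proves the claim.

**Case (A).** Put $u=F(x)\ge G$. Suppose first that $x<V$ or $a>\gamma$. Then $u-\delta(a-u)\le\gamma$ for small $\delta$. Using the same $x$ at time $t-\delta$, we obtain from (11)
$$
\Phi_{t-\delta}\ge\psi\{x,\,u-\delta(a-u)\}+o(\delta).
$$
Therefore
$$
\dot\Phi\le(1-G)\frac{a-u}{1-u}=(1-G)-(1-a)\frac{1-G}{1-u}\le a-G.
$$

The remaining possibility is $x=V$ and $a\le\gamma$. We have $\Phi_s\ge\psi(V_s,\gamma)$ for all $s$, with equality at $t$, so the two derivatives agree. By (12) and (8),
$$
\dot\Phi=-\frac{G\dot V}{V}\le-\frac{G(\gamma-a)}{\sigma V}\le-\frac{G(\gamma-a)}{\gamma}\le a-G.
$$

**Case (B).** In the same way, $\dot\Phi=\dot\chi$. Put
$$
k_1=\frac{\gamma/r-G}{\gamma-w},\qquad k_2=\frac{G-w/r}{\gamma-w}.
$$
Both are non-negative, and they satisfy $k_1+k_2=1/r$ and $k_1w+k_2\gamma=G$. Regard $\chi$ as a function of $(w,V)$ through (7). Differentiation gives $\partial\chi/\partial w=k_1$ and $\partial\chi/\partial V=-\sigma k_2$. By (11) and (12),
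$$
\dot\Phi\le k_1(a-w)+k_2\frac{\sigma}{c}(a-\gamma)=\frac ar-G+k_2\Big(\frac\sigma c-1\Big)(a-\gamma).
$$

If $a\le\gamma$, the last term vanishes, and $r\ge1$ gives (9). If $a>\gamma$, then $\sigma/c-1=(r-1)/(1-\gamma)$. Since $k_2\le1/r$ and $(a-\gamma)/(1-\gamma)\le a$, the last term is at most $a(r-1)/r$. This again gives (9). $\square$
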